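# Solution branches of set valued variational inclusions: a fourth power law for the Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how regularly a solution of a system of set valued variational inclusions in a Hilbert space can be chosen as a function of a parameter. The system is assumed to reduce to a fixed point problem for a $q$-contraction with closed convex bounded values, depending on the parameter in a Lipschitz way. The solution set is then Lipschitz in the parameter. We prove that on the cube $[0,1]^d$ a Hölder continuous branch of solutions exists for every $q<1$. In infinite dimensional spaces, however, any $q>0$ can force a loss of a power once there are two parameters. For $2\le d<\infty$, the supremum $\alpha_d(q)$ of the exponents that can always be achieved satisfies
$$c\,q^4/\ln(2/q)\le 1-\alpha_d(q)\le C_d\,q^4 .$$
Thus $1-\alpha_d(q)=q^{4+o(1)}$ as $q\to0$.

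**AMS Mathematics subject classification:** 49J40; 47H10; 54C65

**Keywords:** System of set valued variational inclusions; Set valued contractions; Sensitivity analysis; Hölder selections; Hilbert spaces

## Introduction

Variational inclusions (Hassouni and Moudafi 1994) and coupled systems of variational inequalities (Verma 2001) are commonly solved by turning them into contractive fixed point problems. For set valued operators the tool is the theorem of Nadler (1969). Tang et al. (2014) treated in this way a cyclic system of three inclusions whose operators are Lipschitz and have closed convex bounded values.

For single valued operators the contraction principle also shows that the solution is a Lipschitz function of the data, a fact which underlies sensitivity analysis (Dafermos 1988). For set valued operators one knows that the *set* of solutions is Lipschitz in the Hausdorff metric (Lim 1985; Ding 2004). An algorithm returns only one solution, so its stability is limited by the regularity of the best *branch* of solutions.

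With convex values, the fixed point set is an absolute retract (Ricceri 1987) and continuous branches exist (Rybiński 1990). In $\mathbb R^m$ the Steiner point gives a Lipschitz branch if the contraction factor is below a constant multiple of $m^{-1/2}$. It has no infinite dimensional counterpart (Przesławski and Yost 1989), and nearest point selections are only $1/2$-Hölder, an obstacle discussed recently by Vlatakis-Gkaragkounis and Xiong (2026). Selection theorems such as that of Messerschmidt (2016) require convex values, whereas solution sets need not be convex. We know of no earlier estimate of the best Hölder exponent of a branch in infinite dimensions.

In this paper we determine the loss in this exponent, up to a logarithmic factor and a constant depending on the number of parameters, for any finite number $d\ge2$ of parameters. Theorem 1 gives a positive exponent for every contraction factor $q<1$. Theorem 2 shows that in infinite dimensions a loss of order $q^4/\ln(2/q)$ can be forced. Theorem 3 shows that the loss is at most $C_dq^4$. Theorem 4 applies these results to cyclic systems satisfying a contraction condition.

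The proofs borrow several ideas. The counterexample uses the kinematics of a chain of trailers (Laumond 1993). The construction of branches combines the catching-up scheme of Moreau (1977), an estimate in the spirit of velocity averaging (Golse et al. 1988) and Lipschitz truncation (Acerbi and Fusco 1984). The passage from subdivisions to Hölder extensions adapts a construction of Lytchak et al. (2020).

Throughout, $H$ is a real Hilbert space, and products carry the Hilbert norm. We write $CB(H)$ for the nonempty closed convex bounded subsets of $H$, $\mathcal H$ for the Hausdorff metric and $\Pi_C$ for the projection onto $C$. We put $I^k=[0,1]^k$. The side of a cube $Q$ is $\ell(Q)$, and $[f]_{\alpha,Z}$ is the $\alpha$-Hölder seminorm of $f$ on $Z$.

Let $\phi$ be a proper convex lower semicontinuous function on $H$, and let $P$ be a subset of a Hilbert space. For $i=1,2,3$ let $r_i>0$, $g_i,M_i:H\to H$, $N_i:H\times H\to H$ and $A_i,B_i:P\times H\to CB(H)$. Given $p\in P$, we seek $x_i\in H$, $u_i\in A_i(p,x_{i+1})$ and $v_i\in B_i(p,x_{i+1})$, where $x_4=x_1$, such that
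$$0\in g_i(x_i)-g_i(x_{i+1})+r_i\big[M_i(x_{i+1})+N_i(u_i,v_i)+\partial\phi(g_i(x_i))\big],\qquad i=1,2,3. \tag{1}$$
With $M_i=0$ and no parameter, this is the system of Tang et al. (2014) posed on the whole space.

**Definition 1.** Let $0<q<1$. A mapping $T:P\times H\to CB(H)$ is a *$q$-family* if, for some $L>0$,
$$\mathcal H(T(p,u),T(p',u'))\le L\|p-p'\|+q\|u-u'\|.$$
A *branch* of $T$ is a mapping $u:P\to H$ with $u(p)\in T(p,u(p))$ for all $p$.

**Definition 2.** The number $\alpha_d(q)$ is the supremum of those $\alpha\in[0,1]$ for which every $q$-family with $P=I^d$, in every Hilbert space, has an $\alpha$-Hölder branch.

We need four standard facts.

**Lemma 1** (Nadler 1969; Lim 1985). *The fixed point set $S$ of a $q$-contraction $T:H\to CB(H)$ is nonempty and closed. Every $u\in H$ lies within $\operatorname{dist}(u,T(u))/(1-q)$ of some point of $S$.*

**Lemma 2** (Moreau 1977). *For $C,D\in CB(H)$ and $u,v\in H$,*
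$$\|\Pi_Cu-\Pi_Dv\|^2\le\|u-v\|^2+2\big(\operatorname{dist}(u,C)+\operatorname{dist}(v,D)\big)\mathcal H(C,D).$$

**Lemma 3.** *Let $Z$ be a subset of a Hilbert space $E$, let $\lambda>0$, $\eta\ge0$, and let $f:Z\to H$ satisfy*
$$\|f(x)-f(y)\|^2\le\lambda^2\|x-y\|^2+2\eta^2.$$
*Then there is a $\lambda$-Lipschitz $v:E\to H$ with $\|v-f\|\le\eta$ on $Z$. In particular, if $[f]_{\alpha,Z}\le M$ and $h>0$, then $f$ is within $Mh^\alpha$ of an $Mh^{\alpha-1}$-Lipschitz mapping.*

*Proof.* Let $(e_x)$ be the unit vectors of $\ell_2(Z)$. The mapping $(x,\eta e_x/\lambda)\mapsto f(x)$ is $\lambda$-Lipschitz. Extend it to $E\times\ell_2(Z)$ by Kirszbraun's theorem (Benyamini and Lindenstrauss 2000), and restrict to $E\times\{0\}$. The last assertion follows from $t^{2\alpha}\le h^{2\alpha-2}t^2+h^{2\alpha}$. ∎

**Lemma 4** (Whitney decomposition; see Stein 1970). *Let $r:I^k\to[0,1]$ be $1$-Lipschitz. Let $\mathcal W(r)$ consist of the maximal closed dyadic cubes $Q\subset I^k$ with $10\operatorname{diam}Q\le\min_Qr$. These cubes tile $\{r>0\}$, and $\ell(Q)\le r\le C\ell(Q)$ on $2Q\cap I^k$. There is a partition of unity $(\chi_Q)$ on $\{r>0\}$ such that $\chi_Q$ is supported in $2Q$ and is $C/\ell(Q)$-Lipschitz, and at most $C$ terms are nonzero at any point. Here $C$ depends only on $k$.*

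## Main results

We first explain the form of (1) and reduce it to a $q$-family.

**Remark 1.** Tang et al. (2014) require a monotonicity inequality for all elements of the values of $A_i$ and $B_i$. Such hypotheses are known to force single valuedness (Liu and Li 2001). Indeed, let $u,u'\in A_i(x)$ and $u_t=\Pi_{A_i(x+t\zeta)}u$. The inequality gives $\langle N_i(u_t,w)-N_i(u',w),\zeta\rangle\ge0$. Letting $t\downarrow0$ and varying $\zeta$, we get $N_i(u,w)=N_i(u',w)$. The same argument applies to $B_i$, so $N_i(A_i(x),B_i(x))$ is a single point. In (1) this single valued part is represented by $M_i$, and no monotonicity is imposed on the set valued term.

**Remark 2.** Consider the following condition.

**(C)** Each $g_i$ is a bijection with $\gamma$-Lipschitz inverse, $g_i-r_iM_i$ is $\vartheta$-Lipschitz, and $r_iN_i$ is $\nu$-Lipschitz. Each $A_i\times B_i$ is $L$-Lipschitz in $p$ and $\mu$-Lipschitz in $x$. Moreover $\gamma\vartheta<1$ and $q:=\gamma\nu\mu/(1-\gamma\vartheta)\in(0,1)$.

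In terms of the nonexpansive resolvent $J^{r}_\phi=(\mathrm{Id}+r\partial\phi)^{-1}$, system (1) reads
$$x_i=g_i^{-1}J_\phi^{r_i}\big[(g_i-r_iM_i)(x_{i+1})-r_iN_i(u_i,v_i)\big].$$
Assume (C) and freeze $w=(u_i,v_i)_{i}\in H^6$. By Banach's theorem these equations have a unique solution $X(w)\in H^3$, and $X$ is $\gamma\nu/(1-\gamma\vartheta)$-Lipschitz. Hence the solutions of (1) are the pairs $(X(w),w)$ with
$$w\in T(p,w):=\prod_{i=1}^3A_i(p,X_{i+1}(w))\times B_i(p,X_{i+1}(w)), \tag{2}$$
and $T$ is a $q$-family.

The following scheme alternates Nadler's iteration with a smoothing in the parameter.

**Algorithm 1.** Let $T$ be a $q$-family on a bounded set $P$. Put
$$\epsilon=\frac{1-q}{2(1+q)},\qquad \bar q=\frac{1+q}2,\qquad b=\sqrt{1+8q^2/\epsilon^2},\qquad \lambda_n=\frac Lq\,b^n,\qquad \delta_n=\bar q^{\,n}\sup_{p\in P}\operatorname{dist}(0,T(p,0)).$$
Start with $v_0=0$. Given $v_n$, let $f_n(p)=\Pi_{T(p,v_n(p))}v_n(p)$, and choose a $\lambda_{n+1}$-Lipschitz mapping $v_{n+1}$ with $\|v_{n+1}-f_n\|\le\epsilon\delta_n$ on $P$.

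**Theorem 1.** *Let $T$ be a $q$-family on a bounded subset $P$ of a Hilbert space. Then Algorithm 1 is well defined, and $v_n$ converges uniformly to a branch which is Hölder continuous with exponent $\ln(1/\bar q)/\ln(b/\bar q)>0$.*

*Proof.* Suppose that $v_n$ is $\lambda_n$-Lipschitz and $\operatorname{dist}(v_n(p),T(p,v_n(p)))\le\delta_n$, as holds for $n=0$. Since $L\le q\lambda_n$, Lemma 2 gives, with $t=\|p-p'\|$,
$$\|f_n(p)-f_n(p')\|^2\le\lambda_n^2t^2+8q\lambda_n\delta_nt\le\lambda_{n+1}^2t^2+2\epsilon^2\delta_n^2 .$$
So $v_{n+1}$ exists by Lemma 3, and $\|v_{n+1}-v_n\|\le(1+\epsilon)\delta_n$. Its residual is at most $\epsilon\delta_n+q(1+\epsilon)\delta_n=\delta_{n+1}$, which completes the induction.

The uniform limit $u$ is a bounded branch, and $\|u(p)-u(p')\|\le\lambda_0b^nt+C\bar q^{\,n}$ for all $n$. For $0<t\le1$, choose $n$ with $(\bar q/b)^{n+1}<t\le(\bar q/b)^n$. ∎

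We next show that a power must be lost. We shall build a contraction whose approximate selections at least double area, and compose copies of it at decreasing scales.

For a Lipschitz mapping $u$ from a square $D\subset\mathbb R^2$ into a Hilbert space, put
$$\operatorname{Area}(u)=\int_D\sqrt{\det\big(\langle\partial_iu,\partial_ju\rangle\big)_{i,j}} .$$
Composition with a nonexpansive mapping does not increase the area. By Minkowski's determinant inequality,
$$\operatorname{Area}\big((u_1,\dots,u_K)\big)\ge\sum_k\operatorname{Area}(u_k). \tag{3}$$

Let $E=\ell_2$. For $h\in E$ let $\xi(h)=\sum_j h_j\xi_j$, where the $\xi_j$ are the coordinates on $\Omega=\mathbb R^{\mathbb N}$ with the standard Gaussian measure. Regard $\mathcal L=L^2(\Omega;\mathbb C)$ as a real Hilbert space. For $0<\theta<1$ and a unit vector $e\in E$, put
$$a_e=\theta^{-1/2}\exp\big(-\xi(e)^2/(2\theta^2)\big).$$
Gaussian integration gives
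$$\mathbb Ea_e\ge\sqrt{\theta/2},\qquad \|a_e\|\le1,\qquad\|a_e\xi(h)\|^2\le\|h-\langle h,e\rangle e\|^2+\theta^2\langle h,e\rangle^2. \tag{4}$$
Let $\mathcal A\subset\mathcal L$ be the closed convex hull of all the $a_e$, and let $\mathcal C(y)=\exp(i\xi(y))\mathcal A$. These sets lie in the closed convex set $\mathcal B=\{u\in\mathcal L:|u|\le\theta^{-1/2}\text{ a.s.}\}$.

**Lemma 5.** *There is an absolute constant $\theta_0\in(0,1/4]$ such that the following holds for $\theta\le\theta_0$. Let $y:D\to E$ be continuous, and let $u:D\to\mathcal L$ be Lipschitz with $\operatorname{dist}(u(p),\mathcal C(y(p)))\le\theta^6$ on $D$. Then there is a Lipschitz $\hat y:D\to E$ with*
$$\|\hat y-y\|\le\theta^3,\qquad\operatorname{Area}(\hat y)\le800\,\theta^{-1}\operatorname{Area}(u).$$

*Proof.* For $a\in\mathcal A$ let $Q_a(h)=\mathbb E[a^2\xi(h)^2]$. We claim that for orthonormal $h_1,h_2$,
$$\sqrt{Q_a(h_1)Q_a(h_2)}\ge\theta/100. \tag{5}$$
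Let $V=(\xi(h_1),\xi(h_2))$, and let $B$ be the event $\frac12\le|V|\le3$. Under the probability with density $a_e/\mathbb Ea_e$, the vector $V$ is centred Gaussian with covariance at most the identity. Its variance is $1$ in some direction, because the span of $h_1,h_2$ contains a unit vector orthogonal to $e$. So $B$ has probability at least $1-\frac25-\frac29>\frac13$ under this measure. By (4), $\mathbb E[a1_B]\ge\sqrt\theta/5$ for $a=a_e$, and hence for all $a\in\mathcal A$.

For $s>0$, the Cauchy–Schwarz inequality gives
$$\frac\theta{25}\le\big(sQ_a(h_1)+s^{-1}Q_a(h_2)\big)\,\mathbb E\frac{1_B}{sV_1^2+s^{-1}V_2^2}.$$
The last expectation is at most $\ln6$, since the density of $V$ is at most $1/(2\pi)$ and $\int_0^{2\pi}(s\cos^2t+s^{-1}\sin^2t)^{-1}dt=2\pi$. Minimizing over $s$ proves (5). By (4) and convexity, $Q_a(h)\le\|h\|^2$. Together with (5) this gives
$$(\theta/100)^2\|h\|^2\le Q_a(h)\le\|h\|^2. \tag{6}$$

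After projecting, we may assume that $u$ takes values in $\mathcal B$. For $p\in D$ define
$$\Psi_p(x)=\tfrac14\operatorname{Re}\mathbb E[w^2],\qquad w=u(p)\exp(-i\xi(x)).$$
Then
$$\Psi_p'(x)h=\tfrac12\operatorname{Im}\mathbb E[w^2\xi(h)],\qquad \Psi_p''(x)(h,h)=-\operatorname{Re}\mathbb E[w^2\xi(h)^2].$$
Fix $p$, and take $a\in\mathcal A$ with $\|u(p)-a\exp(i\xi(y(p)))\|\le\theta^6$. On the ball $\|x-y(p)\|\le\theta^3$ we have $\|w-a\|\le2\theta^3$ by (6), so $\|w^2-a^2\|\le4\theta^{5/2}$. Since $\|\xi(h)^2\|=\sqrt3\|h\|^2$, it follows from (6) that, for small $\theta_0$,
$$\Psi_p''(x)(h,h)\le-\tfrac12Q_a(h)$$
on this ball. As $a$ is real, $\|\Psi_p'(y(p))\|\le\theta^{11/2}$. Hence $\Psi_p$ has a unique maximizer $\hat y(p)$ on the ball, and for small $\theta_0$
$$\|\hat y(p)-y(p)\|\le4\cdot10^4\,\theta^{7/2}\le\theta^3/2 .$$
In particular $\Psi_p'(\hat y(p))=0$.

Let $p'$ be so close to $p$ that $\|y(p')-y(p)\|\le\theta^3/2$ and $\|u(p')-u(p)\|\le\theta^6$. Then $\hat y(p')$ lies in the same ball. Put $h=\hat y(p')-\hat y(p)$. Both $|u(p)|$ and $|u(p')|$ are within $2\theta^6$ of $a$ in $\mathcal L$. So, as above, $\|u(p)\xi(h)\|^2$ and $\|u(p')\xi(h)\|^2$ are at most $2Q_a(h)$. Therefore
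$$\tfrac12Q_a(h)\le\big(\Psi'_{p'}(\hat y(p'))-\Psi'_p(\hat y(p'))\big)h\le\s\!\sqrt{2Q_a(h)}\,\|u(p')-u(p)\|,$$
that is,
$$Q_a(\hat y(p')-\hat y(p))\le8\|u(p')-u(p)\|^2 .$$
By (6) and the convexity of $D$, the mapping $\hat y$ is Lipschitz. At almost every $p$ we obtain $Q_a(\hat y'(p)\zeta)\le8\|u'(p)\zeta\|^2$ for all $\zeta\in\mathbb R^2$. Take determinants of these two quadratic forms. When $\hat y'(p)$ has rank two, apply (5) to an orthonormal basis of its range which diagonalizes $Q_a$ there. Integration gives the area estimate. ∎

**Lemma 6.** *Let $0<q<1$ and $\theta\le\min(\theta_0,q^2/14400)$, with $K=\theta^{-2}$ an integer. Put $\varepsilon=\theta^{8K+7}$. There is a $q$-contraction $G:E\to CB(E)$, with values in the unit ball, having the following property. If $x:D\to E$ is continuous, $u:D\to E$ is Lipschitz and $\operatorname{dist}(u(p),G(x(p)))\le\varepsilon/4$ on $D$, then there is a Lipschitz $\hat x:D\to E$ with*
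$$\|\hat x-x\|\le\tfrac14,\qquad\operatorname{Area}(\hat x)\le\tfrac12\operatorname{Area}(u).$$

*Proof.* Let $\rho_k=\theta^{8k}$. Given $x\in E$ and unit vectors $e_1,\dots,e_K$, form a chain of rods with joints
$$z_K=x,\qquad z_{k-1}=z_k-\rho_ke_k/\theta .$$
Put $U_k=\rho_ka_{e_k}\exp(i\xi(z_k)/\rho_k)$. Let $F(x)\subset\mathcal L^K$ be the closed convex hull of the vectors $(U_1,\dots,U_K)$ over all choices of the $e_k$. It lies in the unit ball.

Move $x$ along a segment at unit speed and let the rods trail. That is, solve
$$\rho_k\dot e_k/\theta=w_k:=\dot z_k-\langle\dot z_k,e_k\rangle e_k,\qquad\dot z_{k-1}=\langle\dot z_k,e_k\rangle e_k .$$
This is a polynomial differential equation on a product of unit spheres, so it has a global solution. We have $\|w_k\|^2=\|\dot z_k\|^2-\|\dot z_{k-1}\|^2$. Hence $\|\dot z_k\|\le1$ and $\sum_k\|w_k\|^2\le1$.

By (4), the motion of $z_k$ contributes at most $\|w_k\|+\theta$ to $\|\dot U_k\|$. Since $\dot e_k\perp e_k$, the motion of $e_k$ contributes at most
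$$\rho_k\theta^{-2}\|a_{e_k}\xi(e_k)\|\,\|\dot e_k\|\le\|w_k\|.$$
So $(U_1,\dots,U_K)$ moves with speed at most $2+\theta\sqrt K=3$. Taking closed convex hulls, we see that $F$ is $3$-Lipschitz. Identify $\mathcal L^K$ isometrically with $E$, and set $G=qF/3$.

Let $x,u$ be as in the statement, and write $3u/q=(u_1,\dots,u_K)$. By (3), some $k$ satisfies
$$\operatorname{Area}(u_k)\le9\operatorname{Area}(u)/(q^2K).$$
Every chain has $\|z_k-x\|\le2\theta^7\rho_k$. By (4) and convexity,
$$\operatorname{dist}\big(u_k/\rho_k,\ \mathcal C(x/\rho_k)\big)\le\frac{3\varepsilon}{4q\rho_K}+2\theta^7\le\theta^6 .$$
Apply Lemma 5 to $y=x/\rho_k$ and $u_k/\rho_k$, and put $\hat x=\rho_k\hat y$. Then $\|\hat x-x\|\le1/4$ and $\operatorname{Area}(\hat x)\le7200\,\theta q^{-2}\operatorname{Area}(u)$. ∎

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $q\in(0,1)$ and every infinite dimensional $H$, there is a $q$-family $T:\mathbb R^2\times H\to CB(H)$ which has no $\alpha$-Hölder branch on any nonempty open set if*
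$$\alpha>1-c\,q^4/\ln(2/q).$$

*Proof.* Take the largest $\theta$ allowed in Lemma 6, so that $\theta$ is comparable with $q^2$. Composing with an orthogonal projection, we may assume that $H$ is the space of square summable arrays $u=(u_{m,j})_{m,j\ge1}$ with entries in $E$. Regard $\mathbb R^2$ as a subspace of $E$. Put $u_{m,0}=2^{-m}p$ and $s_{m,j}=4^{-m}\varepsilon^j$, and define
$$T(p,u)=\prod_{m,j\ge1}s_{m,j-1}\,G\big(u_{m,j-1}/s_{m,j-1}\big). \tag{7}$$
This set belongs to $CB(H)$. Each entry of $u$ enters only one factor, so
$$\mathcal H(T(p,u),T(p',u'))^2\le q^2\big(\|p-p'\|^2+\|u-u'\|^2\big).$$

Suppose that $u$ is an $\alpha$-Hölder branch, $0<\alpha\le1$, on a square $D$ of side $2^{-m}$. Let $A_j$ be the infimum of the areas of the Lipschitz mappings that are uniformly within $s_{m,j}/4$ of $u_{m,j}$ on $D$. After scaling, Lemma 6 gives $A_j\ge2A_{j-1}$.

The mapping $u_{m,0}$ is a homothety onto a square of side $s_{m,0}$. By Brouwer's theorem, the planar projection of any competitor for $A_0$ covers the concentric square of half that side. Thus $A_0\ge s_{m,0}^2/4$.

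On the other hand, Lemma 3 gives $A_j\le C\varepsilon^{j(2-2/\alpha)}$ with $C$ independent of $j$. Letting $j\to\infty$, we get
$$\frac1\alpha-1\ge\frac{\ln2}{2\ln(1/\varepsilon)}=\frac{\ln2}{2(8\theta^{-2}+7)\ln(1/\theta)} .$$
The right side is comparable with $q^4/\ln(2/q)$. ∎

The exponent in Theorem 1 loses an amount of order $q^2$ as $q\to0$. We now reduce the loss to order $q^4$ for finitely many parameters. In Lemmas 7–9, $T:H\to CB(H)$ is a $q$-contraction with fixed point set $S$, and $C$ denotes constants depending only on $k$.

The first step runs Nadler's selection along random curves and feeds the average back into $T$ at each instant.

**Lemma 7.** *There is $C=C(k)$ with the following property. Let $n\ge1$ be an integer, $\theta=(1+\ln2n)^{-1/2}$, $Cq^2\le\theta$ and $R\ge1$. Let $v:[0,R]^k\to H$ be $1$-Lipschitz with $\operatorname{dist}(v(x),T(v(x)))\le\sigma$ for all $x$. Then there is a $C$-Lipschitz $\varphi:[0,R]^k\to H$, bounded by $C$ and vanishing on the boundary, such that*
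$$\operatorname{dist}(v+\varphi,S)\le1/n$$
*outside a set of relative measure at most $C\big(R^{-1}+(q+\sigma)^2/\theta\big)$.*

*Proof.* We may assume $q\le1/4$. Extend $v$ by reflections to the torus $\mathbb R^k/(2R\mathbb Z)^k$. The norm $\|\cdot\|_2$ refers to normalized measure on this torus.

Let $\zeta_0,\dots,\zeta_{2n}$ be independent standard Gaussian vectors in $\mathbb R^k$, and let $\mathcal F_j$ be generated by $\zeta_0,\dots,\zeta_j$. For integers $0\le t\le2n$ put
$$\gamma_t=\frac1n\Big(t\zeta_0+\theta\sum_{l=1}^t\sqrt{t-l+1}\,\zeta_l\Big),$$
and let $X_t=\gamma_t-\gamma_{t-1}$ for $t\ge1$. Since $(\sqrt l-\sqrt{l-1})^2\le1/l$, each coordinate of $X_t$ has variance at most $2/n^2$.

*Step 1: construction.* Let $T_j(u)$ be the closed $\sigma(1-j/n)_+$-neighbourhood of $T(u)$. We construct bounded mappings $U_j(x)$, continuous in $(x,\zeta_0,\dots,\zeta_j)$, such that
$$U_j(x)\in T_j(u_j(x)),\qquad u_j(x):=\mathbb EU_j(x).$$
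Start with $U_0=v$. Given $U_{j-1}$, set
$$W^0=U_{j-1}(x-X_j),\qquad W^{l+1}=\Pi_{T_j(\mathbb EW^l)}W^l .$$
These mappings are bounded, and continuous by Lemma 2. For $l\ge1$ we have $\|W^{l+1}-W^l\|\le q\,\mathbb E\|W^l-W^{l-1}\|$. So they converge uniformly to a suitable $U_j$.

Put $\Delta_j(x)=U_j(x)-U_{j-1}(x-X_j)$, and write $\|\cdot\|_*$ for the mean square norm with $x$ fixed. Then
$$(1-q)\|\Delta_j\|_*\le\|W^1-W^0\|_*\le q\|\mathbb EW^0-u_{j-1}(x-X_j)\|_*+\sigma/n .$$
Since $\mathbb EW^0=u_j-\mathbb E\Delta_j$, this gives
$$(1-2q)\|\Delta_j(x)\|_*\le q\|u_j(x)-u_{j-1}(x-X_j)\|_*+\sigma/n. \tag{8}$$
By convexity $u_t(x)\in T_t(u_t(x))$, so $u_t$ takes values in $S$ for $t\ge n$. Moreover $u_t=v_t+f_t$, where
$$v_t(x)=\mathbb Ev(x-\gamma_t),\qquad f_t(x)=\sum_{j=1}^t\mathbb E\Delta_j(x-\gamma_t+\gamma_j).$$

*Step 2: an averaging estimate.* Using Fourier series in the complexification of $H$, put
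$$\mathcal N(f)^2=\sum_\omega\min(|\omega|/n,1)^2\|\hat f(\omega)\|^2,\qquad\Sigma=\sum_{j=1}^{2n}\mathbb E\|\Delta_j\|_2^2<\infty .$$
We claim that
$$\sum_{t=1}^{2n}\big(\mathcal N(f_t)^2+\|f_t-f_{t-1}\|_2^2\big)\le C\,\Sigma/\theta. \tag{9}$$
It suffices to prove this for each frequency $\omega$. The case $\omega=0$ is immediate, so let $z=|\omega|/n>0$. Put $Y_t=\langle\omega,\gamma_t\rangle$ and $m_{j,t}=\mathbb E[e^{-iY_t}\mid\mathcal F_j]$. The vector $a_j=\hat\Delta_j(\omega)e^{iY_j}$ is $\mathcal F_j$-measurable, and therefore
$$\hat f_t(\omega)=\sum_{j\le t}\mathbb E[a_jm_{j,t}].$$
The squared norm of this operator $(a_j)\mapsto(\hat f_t(\omega))$ is the norm of the Gram matrix with entries $\sum_{j\le\min(t,t')}\mathbb E[m_{j,t}\overline{m_{j,t'}}]$. That norm is at most the largest absolute row sum.

For fixed $j$, obtain $Y'$ from $Y$ by resampling $\zeta_l$ independently for all $l>j$. Considering only the coefficients of $\zeta_0$ and $\zeta_{j+1},\dots,\zeta_t$, we see that
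$$V_{j,t,t'}:=\mathbb E(Y_t-Y'_{t'})^2\ge z^2\big((t-t')^2+\tfrac12\theta^2(t-j)^2\big).$$
Hence, for each $t$,
$$\sum_{t'}\ \sum_{j\le\min(t,t')}e^{-V_{j,t,t'}/8}\le C\Big(1+\frac1z\Big)\Big(1+\frac1{\theta z}\Big)\le\frac C{\theta\min(z,1)^2}. \tag{10}$$
Since $\mathbb E[m_{j,t}\overline{m_{j,t'}}]=e^{-V_{j,t,t'}/2}$, this bounds the first term of (9). It also bounds the second term when $z\ge1$.

For $z<1$ write
$$\hat f_t(\omega)-\hat f_{t-1}(\omega)=\mathbb E\hat\Delta_t(\omega)+\sum_{j<t}\mathbb E[a_j(m_{j,t}-m_{j,t-1})].$$
The first summand defines an operator of norm at most $1$. For the second, the contribution of $j$ to the Gram entry $(t,t')$ is
$$\int_0^1\!\!\int_0^1\mathbb E[ZZ'e^{-iW}]\,ds\,ds',$$
where $Z=Y_t-Y_{t-1}$, $Z'=Y'_{t'}-Y'_{t'-1}$ and $W=Y_t-Y'_{t'}-sZ+s'Z'$. For centred jointly Gaussian variables,
$$\mathbb E[ZZ'e^{-iW}]=\big(\mathbb E[ZZ']-\mathbb E[ZW]\,\mathbb E[Z'W]\big)e^{-\mathbb EW^2/2}.$$
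Here $\mathbb EZ^2,\mathbb EZ'^2\le2z^2$ and $\mathbb EW^2\ge\frac12V_{j,t,t'}-8$. So the contribution has modulus at most $Cz^2e^{-V_{j,t,t'}/8}$. Now (10) completes the proof of (9).

*Step 3: conclusion.* We have
$$\|v_j(x)-v_{j-1}(x-X_j)\|_*\le C/n,\qquad \mathbb E\|f_{j-1}-f_{j-1}(\cdot-X_j)\|_2^2\le4\mathcal N(f_{j-1})^2 .$$
Square (8), integrate, sum over $j$ and use (9). This gives
$$\Sigma\le Cq^2\Sigma/\theta+C(q+\sigma)^2/n .$$
The hypothesis on $q$ lets us absorb the first term, so $\Sigma\le C(q+\sigma)^2/n$.

Put $\eta=(q+\sigma)^2/\theta$. By (9) there is $t\in[n,2n]$ with $\mathcal N(f_t)^2\le C\eta/n^2$. Also $\|f_t\|_2^2\le2n\Sigma\le C\eta$. Let $f$ be the part of the Fourier series of $f_t$ with $|\omega|\le n$. Then
$$\|f\|_2^2+\|\nabla f\|_2^2+n^2\|f_t-f\|_2^2\le C\eta .$$
Let $f^*$ be the Hardy–Littlewood maximal function of $\|\nabla f\|$. We use the standard inequalities (Stein 1970; Hajłasz 1996)
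$$\|f^*\|_2\le C\|\nabla f\|_2,\qquad\|f(x)-f(y)\|\le C|x-y|\,(f^*(x)+f^*(y)).$$

Let $\mathcal G$ consist of the points of $[0,R]^k$ at distance at least $1$ from the boundary where $f^*\le1$, $\|f\|\le1$ and $\|f_t-f\|\le1/n$. Its complement has relative measure at most $C(R^{-1}+\eta)$. Define $\varphi=v_t-v+f$ on $\mathcal G$, and $\varphi=0$ on the boundary. Since $v_t$ is $1$-Lipschitz and $\|v_t-v\|\le C$, the mapping $\varphi$ is $C$-Lipschitz and bounded by $C$. Extend it by Kirszbraun's theorem and project onto the ball of radius $C$. On $\mathcal G$ we have $\|v+\varphi-u_t\|\le1/n$ and $u_t\in S$. ∎

**Lemma 8.** *There is $C_0=C_0(k)\ge2$ such that, for every $\eta>0$, there are $q_0,\Gamma>0$ depending only on $k,\eta$ with the following property. Let $q\le q_0$ and $\Gamma q^4\le\kappa\le1$. Let $v:I^k\to H$ be $\lambda$-Lipschitz, $\lambda>0$, with $\delta:=\operatorname{dist}(v,S)\le\lambda$. Then there is a $C_0\lambda$-Lipschitz $w:I^k\to H$ such that*
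$$\|w-v\|\le C_0\delta,\qquad\operatorname{dist}(w,S)\le\delta/2,\qquad\int_{I^k}\operatorname{dist}(w,S)^\kappa\le\eta\int_{I^k}\delta^\kappa .$$

*Proof.* Apply Lemma 4 to $r=\delta/\lambda$. For each cube $Q$, with centre $x_Q$, choose $s_Q\in S$ within $2\delta(x_Q)$ of $v(x_Q)$. Put $\tilde v=\sum_Q\chi_Qs_Q$ on $\{\delta>0\}$, and $\tilde v=v$ elsewhere.

If $\chi_Q(x)\ne0$, then $\|s_Q-v(x)\|\le C\delta(x)$. Hence $\|\tilde v-v\|\le C\delta$, and $\tilde v$ is locally $C\lambda$-Lipschitz on $\{\delta>0\}$. These two facts show that $\tilde v$ is $\lambda_1$-Lipschitz on $I^k$, with $\lambda_1=C\lambda$. Since $s_Q\in T(s_Q)$ and $T(\tilde v)$ is convex,
$$\operatorname{dist}(\tilde v,T(\tilde v))\le q\sum_Q\chi_Q\|s_Q-\tilde v\|\le Cq\delta .$$

Let $R\ge1$ and $n=\lceil\exp(c_1/q^4)\rceil$, with $R$ and $c_1$ to be chosen. The corresponding $\theta$ in Lemma 7 satisfies $q^2/\theta\le\sqrt{c_1+3q^4}$. Dilate $Q$ to side $R$ and divide distances in $H$ by $\lambda_1\ell(Q)/R$. If $c_1$ and $q$ are small, Lemma 7 applies to $\tilde v$ with $\sigma\le CqR$. Scaling back, we obtain a $C\lambda$-Lipschitz correction $\varphi_Q$ which vanishes on $\partial Q$ and satisfies $\|\varphi_Q\|\le C\delta/R$.

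Put $w=\tilde v+\varphi_Q$ on each $Q$, and $w=v$ elsewhere. Then $w$ is $C_0\lambda$-Lipschitz and $\|w-v\|\le C_0\delta$, with $C_0$ independent of $R$ and $c_1$. By Lemma 1,
$$\operatorname{dist}(w,S)\le C(q+R^{-1})\delta .$$
Moreover $\operatorname{dist}(w,S)\le C\delta/n$ outside the exceptional subset of each $Q$. As $\delta$ is comparable with $\lambda\ell(Q)$ on $Q$, and $n^{-\kappa}\le e^{-c_1\Gamma}$, we get
$$\int_Q\operatorname{dist}(w,S)^\kappa\le C\Big(e^{-c_1\Gamma}+R^{-1}+R^2\sqrt{c_1+3q^4}\Big)\int_Q\delta^\kappa .$$
Choose first $R$ large, then $c_1$ and $q_0$ small, and finally $\Gamma$ large. ∎

This is an estimate in the mean. To get a uniform estimate we rearrange the domain, giving more room to the cells on which the mapping oscillates more.

**Lemma 9.** *For every $d$ there are $q_0,\Gamma>0$ with the following property. Let $0<q\le q_0$, $\beta=(1+\Gamma q^4)^{-1}$ and $1\le k\le d$. Then every $\beta$-Hölder $f:\partial I^k\to S$ has an extension $F:I^k\to S$ with*
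$$[F]_{\beta,I^k}\le L_k[f]_{\beta,\partial I^k},$$
*where $L_k$ depends only on $k,d,q$.*

*Proof.* For each $k\le d$ put $b=2C_0^{k+1}$ and apply Lemma 8 with $\eta=\frac12(C_0b)^{-k-1}$. Take the largest of the resulting $\Gamma$ and the smallest $q_0$. Decrease $q_0$ so that $q_0\le1/2$ and $d\Gamma q_0^4\le1$. Put $\kappa=k\Gamma q^4$, so that $k+\kappa=k/\beta$.

We use induction on $k$. The class of sets $S$ is invariant under dilations, so we may assume $[f]_{\beta,\partial I^k}\le1$.

*Step 1: a subdivision.* Let $\tau=b^{-m}$, with the integer $m$ to be chosen. By Lemma 3 there is a $\tau^{\beta-1}$-Lipschitz $v:I^k\to H$ within $\tau^\beta$ of $f$ on $\partial I^k$. It satisfies $\operatorname{dist}(v,S)\le2\tau^{\beta-1}$.

Apply Lemma 8 a total of $m$ times, starting with $\lambda=2\tau^{\beta-1}$. We obtain a $\Lambda$-Lipschitz mapping $w$, where $\Lambda=2C_0^m\tau^{\beta-1}$, such that
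$$\|w-f\|\le C\tau^\beta\ \text{ on }\partial I^k,\qquad\int_{I^k}\big(\operatorname{dist}(w,S)/\Lambda\big)^\kappa\le\eta^m .$$
Choose $r_0\in(0,1)$ with $\Lambda^{k+\kappa}r_0^\kappa\le2^{-m}$, and put
$$r(x)=\max\big\{\operatorname{dist}(w(x),S)/\Lambda,\ \ \tau-\operatorname{dist}(x,\partial I^k),\ \ r_0\big\}.$$
Then $\mathcal W=\mathcal W(r)$ is a finite tiling of $I^k$, and
$$\sum_{Q\in\mathcal W}(\Lambda\ell(Q))^{k/\beta}\le\Lambda^{k+\kappa}\int_{I^k}r^\kappa\le\Lambda^{k+\kappa}\big(\eta^m+2k\tau^{1+\kappa}+r_0^\kappa\big)\le C2^{-m}. \tag{11}$$
For the last step we used $\Lambda\le2(C_0b)^m$ and $\Lambda^{k+\kappa}\tau^{\kappa}=(2C_0^m)^{k+\kappa}$.

*Step 2: extension to $Z=\bigcup_{Q\in\mathcal W}\partial Q$.* We construct $g:Z\to S$ extending $f$ with
$$[g]_{\beta,\partial Q}\le M\Lambda\ell(Q)^{1-\beta}\qquad(Q\in\mathcal W), \tag{12}$$
where $M$ depends on $k,L_1,\dots,L_{k-1}$ but not on $m$.

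Put $g=f$ on $\partial I^k$. Cubes touching $\partial I^k$ have side at least $\tau/C$, so a bound of the form (12) holds on their faces in $\partial I^k$. At each remaining vertex $z$ choose $g(z)\in S$ within $2\Lambda r(z)$ of $w(z)$. The values at the vertices of any $Q$ then differ by at most $C\Lambda\ell(Q)$.

For $j=1,\dots,k-1$ in turn, consider the $j$-dimensional faces not contained in $\partial I^k$. Call a face $B$ of $Q$ *split* if its relative interior meets a smaller cube of $\mathcal W$. That smaller cube lies in a subdivided dyadic cube of side $\ell(Q)$ having $B$ as a face. So a split face is a union of smaller $j$-faces, and ultimately of unsplit ones. Their number is at most $C$, because touching cubes have comparable sides.

The relative interiors of the unsplit faces are disjoint from each other and from the set where $g$ is already defined. Extend $g$ over each unsplit face by the induction hypothesis. Passing from these pieces to a split face, or from the facets of a cube of dimension at least two to its boundary, increases the Hölder bound by a factor at most $C$. This proves (12).

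*Step 3: rearrangement.* Put $a_Q=(M\Lambda\ell(Q))^{1/\beta}$. By (11) we can fix $m$, depending only on $k,d,q$, so that $\sum_Q(4a_Q)^k\le1$. Round each $2a_Q$ up to a power of two, and pack dyadic cubes with these sides into $I^k$, the largest first. The concentric cubes $D_Q$ of side $a_Q$ are disjoint and lie in the interior of $I^k$. If $k=1$, we instead place the intervals $D_Q$ in the same order as the intervals $Q$.

There is a bi-Lipschitz homeomorphism of $I^k$, fixing the boundary, which maps each $D_Q$ homothetically onto a small cube concentric with $Q$. For $k=1$ this is clear. For $k\ge2$, shrink the $D_Q$ radially and translate them one at a time along paths avoiding the others, using compactly supported flows.

Follow this homeomorphism by the radial projection onto $\partial Q$ in each $Q$. We get a Lipschitz mapping
$$\psi:\mathcal R:=I^k\setminus\bigcup_Q\operatorname{int}D_Q\longrightarrow Z,$$
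which fixes $\partial I^k$ and maps $\partial D_Q$ homothetically onto $\partial Q$. Set $F=g\circ\psi$ on $\mathcal R$. By (12),
$$[F]_{\beta,\partial D_Q}\le M\Lambda\ell(Q)/a_Q^\beta=1. \tag{13}$$

Since $r\ge r_0$, only finitely many tilings $\mathcal W$ can occur. We fix the cubes $D_Q$ and the mapping $\psi$ once for each of them. Splitting a segment along the tiling shows that $[g]_{\beta,Z}\le\sum_Q[g]_{\beta,\partial Q}$. Hence
$$[F]_{\beta,\mathcal R}\le M_1,\qquad\operatorname{dist}(D_Q,\partial I^k)\ge1/M_1,$$
with $M_1$ depending only on $k,d,q$.

*Step 4: iteration.* By (13) we may repeat the construction in each $D_Q$, scaling the domain by $a_Q^{-1}$ and $H$ by $a_Q^{-\beta}$, and continue indefinitely. Call $I^k$ and all the cubes so obtained *holes*. The children of a hole $D$ have side at most $\ell(D)/4$, and lie at distance at least $\ell(D)/M_1$ from $\partial D$. On $D$ minus the interiors of its children, $F$ has seminorm at most $M_1$.

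In this way $F$ is defined on a dense subset of $I^k$. Summing a geometric series, its oscillation in a hole $D$ is at most $CM_1\ell(D)^\beta$. Consequently
$$\|F(x)-F(x')\|\le CM_1^2|x-x'|^\beta\qquad(x\in D,\ x'\in\partial D).$$
Given two distinct points, take the smallest hole containing both. Split the segment between them where it leaves the children, if any, containing its endpoints. This gives at most three pieces, each covered by one of the preceding bounds. So $[F]_\beta\le CM_1^2$. Since $S$ is closed, $F$ extends by continuity to a mapping of $I^k$ into $S$. ∎

**Theorem 3.** *For every integer $d\ge1$ there is a constant $C_d$ such that every $q$-family $T:I^d\times H\to CB(H)$, in any Hilbert space $H$, has an $\alpha$-Hölder branch whenever $0<\alpha<1-C_dq^4$.*

*Proof.* Take $C_d=\max(\Gamma,q_0^{-4})$, with the constants of Lemma 9. The hypothesis then forces $q\le q_0\le1/2$ and $\alpha<\beta$. Let $S(p)$ be the fixed point set of $T(p,\cdot)$.

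For a face $B$, of any dimension, of a cubical grid of mesh $h$ in $I^d$, let $S_B$ be the fixed point set of the $q$-contraction
$$u\mapsto\overline{\operatorname{conv}}\bigcup\{T(z,u):z\text{ is a vertex of }B\}.$$
If $B'$ is a face of $B$, then $S_{B'}\subset S_B$. By convexity and Lemma 1, if $p\in B$, then every point of $S_B$ is within $2L\sqrt d\,h$ of a point of $S(p)$.

Suppose that points $u(z)\in S(z)$ are given at the vertices of the grid, with adjacent values at most $\delta$ apart. Apply Lemma 9 to the faces in order of increasing dimension. We obtain a continuous extension to $I^d$ with $u(B)\subset S_B$ for every face $B$, and
$$\|u(p)-u(p')\|\le M\delta\,(|p-p'|/h)^\beta \tag{14}$$
on each cell. Here $M$ depends only on $d$ and $q$.

Choose an integer $N\ge2$ with $MN^{-\beta}\le\frac12N^{-\alpha}$. Put $h_l=N^{-l}$ and $\delta_l=Ah_l^\alpha$. Choose points of $S(z)$ at the vertices $z$ of $I^d$. Take $A\ge8L\sqrt d\,N^\alpha$ so large that these points are at most $A$ apart, and let $u_0$ be their extension.

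Suppose that $u_l$ satisfies (14) with $h_l$ and $\delta_l$. At each vertex $z$ of the next grid, choose a point of $S(z)$ within $2L\sqrt d\,h_l$ of $u_l(z)$. Adjacent values differ by at most
$$M\delta_lN^{-\beta}+4L\sqrt d\,h_l\le\delta_{l+1}.$$
Let $u_{l+1}$ be their extension.

By (14), $\|u_{l+1}-u_l\|\le M'\delta_l$ with $M'$ independent of $l$. So $u_l$ converges uniformly to a mapping $u$. It is a branch, because $\operatorname{dist}(u_l(p),S(p))\to0$. If $h_{l+1}<|p-p'|\le h_l$, then $p$ and $p'$ lie in touching cells of the grid of mesh $h_l$. Hence $\|u(p)-u(p')\|$ is at most a fixed multiple of $\delta_l$, and $\delta_l\le AN^\alpha|p-p'|^\alpha$. Since $u$ is bounded, it is $\alpha$-Hölder on $I^d$. ∎

**Theorem 4.** *Let $2\le d<\infty$ and $0<q<1$. Then $\alpha_d(q)>0$ and*
$$\frac{c\,q^4}{\ln(2/q)}\le1-\alpha_d(q)\le C_d\,q^4 .$$
*For system (1) with $P=I^d$, the following statements hold.*

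*(i) Under condition (C), a solution $(x_i,u_i,v_i)_{i=1}^3$ can be chosen as a Hölder function of $p$. Every positive exponent below $1-C_dq^4$ can be achieved.*

*(ii) If $H$ is infinite dimensional, there is a system satisfying (C), with the given $q$, for which no choice of the states $(x_1,x_2,x_3)$ is $\alpha$-Hölder on any nonempty open set when $\alpha>1-cq^4/\ln(2/q)$.*

*Proof.* The bounds on $\alpha_d(q)$ follow from Theorems 1–3, where in Theorem 2 we ignore the last $d-2$ parameters. Statement (i) follows by applying Theorems 1 and 3 to (2), since $X$ is Lipschitz.

For (ii), take $\phi=0$, $r_i=1$, $g_i=M_i=\mathrm{Id}$, $N_i(u,v)=-u$, $B_i=\{0\}$ and $A_i=T$, with $T$ as in (7). Then (C) holds with $\gamma=\nu=1$, $\vartheta=0$ and $\mu=q$. System (1) becomes $x_i\in T(p,x_{i+1})$. Given a solution, let $u_{m,j}$ be the $(m,j)$ entry of $x_i$, where $i\equiv-j\pmod3$. By (7), $u\in T(p,u)$. An $\alpha$-Hölder choice of the states would therefore give an $\alpha$-Hölder branch of $T$, contrary to Theorem 2. ∎

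**Remark 3.** We have not removed the factor $\ln(2/q)$ between the two bounds, nor determined the behaviour of $\alpha_d(q)$ as $q\to1$. For the unit ball of an infinite dimensional parameter space, Theorems 1 and 2 only place the loss between constant multiples of $q^4/\ln(2/q)$ and $q^2$.
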